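# A Law of Robustness for Linear Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting $n$ noisy labels in a $d$-dimensional unit ball below the noise level requires Lipschitz constant $\Omega(n^{1/d})$. Linear interpolation between neighbouring samples has been proposed as a function that attains this bound. We determine how robust it is. Take $n\ge d^6$ uniform samples on the unit sphere, and let $N$ be the expected number of facets of their convex hull. Allow any triangulation of the hull, any additional interior vertices, and any values at the vertices. We prove that the smallest Lipschitz constant of a fit below the noise level is $n^{1/(d-1)}\sqrt{N/n}$, up to factors polynomial in $d$. Exact interpolation costs a further factor $\sqrt n$. When $n$ is polynomial in $d$, an $O(1)$-Lipschitz interpolant exists, yet every triangulation needs Lipschitz constant $((4\pi+o(1))\ln(n/d))^{d/4}$. We also prove an $\Omega(dn)$ lower bound for exact linear interpolation of large samples from the unit ball of any norm.

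## 1. Introduction

A small Lipschitz constant is one of the simplest guarantees that a predictor resists perturbations of its input. A *law of robustness* says how large this constant must be when the predictor fits noisy training labels. Bubeck and Sellke (2023) proved the bound $\tilde\Omega(\sqrt{nd/p})$ for models with $p$ parameters and isoperimetric data. Wu, Huang and Zhang (2023) proved the bound $\Omega(n^{1/d})$ for all functions and all distributions on a unit ball. The latter bound decreases with $d$, which they interpret as a blessing of dimensionality.

To show that their bound is tight, Wu et al. take well-separated samples and interpolate linearly between neighbours. This rule enjoys a second blessing of dimensionality: its asymptotic excess risk is only $O(1/d)$ times the noise level (Belkin, Hsu and Mitra, 2018). It therefore looks like a good candidate for an interpolant that is both accurate and robust in high dimension. However, separation controls the slope only along the edges of a simplex. Across a thin simplex the slope can be much larger. We ask:

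*How robust is linear interpolation, if the triangulation is chosen as well as possible?*

We answer this question for uniform samples on the sphere. The best Lipschitz constant grows faster than exponentially in $d$. This remains true if we give up exact interpolation and only ask for a training error slightly below the noise level.

**Notations.** The training set $S=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d. in $\mathbb R^d\times[-1,1]$. We write $g(x)=\mathbb E[y\mid x]$, $z_i=y_i-g(x_i)$ and $\sigma^2=\mathbb E[\mathrm{Var}(y\mid x)]$. The training error is $\mathcal L_S(f)=\frac1n\sum_i(y_i-f(x_i))^2$, and $\mathbf f=(f(x_i))_{i\le n}$. The Euclidean norm is $|\cdot|$, and $\mathrm{Lip}(f)$ refers to it unless another norm is indicated.

Let $P=\mathrm{conv}(x_1,\dots,x_n)$ and
$$\mathcal T=\{f:\mathbb R^d\to[-1,1]\ :\ f\text{ is affine on every facet of }P\}.$$
For samples in general position, each facet is a simplex containing no other sample. It is therefore a face of every triangulation of $P$ whose boundary vertices are samples. So $\mathcal T$ contains all $[-1,1]$-valued piecewise linear functions on all such triangulations, including triangulations chosen after seeing the labels.

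The letters $c,C$ denote positive absolute constants. Except in Section 4, $d$ is sufficiently large, and asymptotic notation refers to $d\to\infty$ **uniformly in $n\ge d^6$**.

### 1.1 Our results

Let the $x_i$ be uniform on the unit sphere $\mathbb S^{d-1}$, and let $N$ be the expected number of facets of $P$. Put
$$\nu=n^{1/(d-1)},\qquad L_\star=\nu\sqrt{N/n}=\nu\,\Big[(2\pi+o(1))\,d\,\big(1-(d/n)^{2/d}\big)\Big]^{d/4}.$$
The last equality is Lemma 3.1. The factor $\nu$ is the analogue of $n^{1/d}$ for data on the sphere. The factor $\sqrt{N/n}$ is the price of linearity.

**Linear interpolation cannot overfit robustly.**

**Theorem A (informal version of Theorems 3.4 and 3.6).** *Fix $\epsilon>0$. With high probability, for all $f\in\mathcal T$,*
$$\mathcal L_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \mathrm{Lip}(f)\ge d^{-C}L_\star .$$
*Conversely, the triangulation that joins each facet to the origin carries a piecewise linear function with training error $o(1)$ and Lipschitz constant at most $d^4L_\star$.*

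**The last few labels cost a factor $\sqrt n$.**

**Theorem B (informal version of Theorems 3.5 and 3.6).** *Fix $\sigma>0$. With high probability, the smallest Lipschitz constant of an exact interpolant in $\mathcal T$ lies between $d^{-C}\sqrt n\,L_\star$ and $d^4\sqrt n\,L_\star$.*

The table compares these results with unrestricted interpolation (Remark 3.7).

| Task | Any function | Linear interpolation |
|---|---|---|
| Below-noise or exact fit, $d^6\le n\le e^{o(d)}$ | $O(1)$ | $((4\pi+o(1))\ln(n/d))^{d/4}$ |
| Below-noise fit, $n=e^{\omega(d)}$ | $O(\nu)$ | $((2\pi+o(1))d)^{d/4}\,\nu$ |
| Exact fit, $n=e^{\omega(d)}$ | $O(\nu^2)$ | $((2\pi+o(1))d)^{d/4}\,\nu\sqrt n$ |

**Remark 1.1 (other norms).** Suppose an invertible linear map $U$ sends $\mathbb S^{d-1}$ into the unit ball of a norm $\|\cdot\|$. Then $\mathrm{Lip}_{\|\cdot\|}(f)\ge\mathrm{Lip}(f\circ U)$, so both lower bounds hold for the samples $Ux_i$ in that norm. If $U$ maps the Euclidean ball onto the John ellipsoid, the upper bounds hold with an extra factor $\sqrt d$.

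**Difference between our results and Wu et al. (2023).** Their Theorem 3.11 derives the bound $2n^{1/d}$ for linear interpolation from the separation $\|x_i-x_j\|\ge n^{-1/d}$. For $n\le e^{d/20}$, our samples have this separation with high probability. So separation does not imply the bound when linear interpolation is understood, as usual, on a triangulation. Their conclusion that the rate $n^{1/d}$ is tight remains correct: one can use the extension of McShane (1934) instead.

**Practical implications.** Two natural repairs for a steep simplicial interpolant are to retriangulate the hull and to regularize the values at the vertices. For our data, neither gives a robust fit below the noise level. Interpolants built from distances to the samples do not have this problem.

## 2. Related Work

**Robust interpolation.** Bubeck, Li and Nagaraj (2021) conjectured a law of robustness for two-layer networks, and Bubeck and Sellke (2023) proved a version for general parametrized classes. Recent work treats two-layer networks with arbitrary weights (Shmalo, 2026), log-concave covariates (Peter, 2026) and robust generalization (More et al., 2026). Our starting point is the following result.

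**Theorem 2.1 (Wu et al., 2023, Theorem 3.9, informally).** *Let $d\ge3$, and let the $x_i$ follow any distribution on the unit ball of any norm. With high probability, every $f:\mathbb R^d\to[-1,1]$ with $\mathcal L_S(f)\le\sigma^2-\epsilon$ has Lipschitz constant $\Omega(\epsilon n^{1/d})$.*

These lower bounds are polynomial in $n$ and $d$. Like Bubeck and Sellke, we reduce the problem to bounding the correlation between $f$ and the noise. Our bound on that correlation uses a different argument.

**Simplicial interpolation.** Belkin et al. (2018) analysed the risk of simplicial interpolation and noted that interpolating label noise creates adversarial examples. Liu and Yin (2019) studied the Delaunay version. It is classical that thin simplices, called slivers, cause large gradients (Shewchuk, 2002). In fixed dimension, slivers can often be removed by changing the triangulation (Cheng et al., 2000). To our knowledge, the optimal Lipschitz constant on random high-dimensional data was not known, and no lower bound beyond the general laws was known for approximate fits.

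**Random polytopes.** The distribution of a single random simplex on the sphere goes back to Miles (1971). Bonnet and O'Reilly (2022) found the asymptotics of $N$ in high dimension. We rederive them in Lemma 3.1(i) because we need some intermediate estimates.

The closest earlier result is due to Rademacher and Shu (2022). They showed that a Gaussian polytope with $\Theta(d)$ vertices has, with at least constant probability, a vertex exponentially close to the hyperplane of a facet not containing it. Their model and range of $n$ differ from ours. We find the thinnest facet up to polynomial factors, and we show that the thin facets together constrain almost every direction in label space.

## 3. A Law of Robustness for Triangulations

In this section the $x_i$ are uniform on $\mathbb S^{d-1}$. Omitted proofs are in the appendix.

**Caps and shapes.** For $s\in[0,1)$, put $r=\sqrt{1-s^2}$. A coordinate of $x_i$ has density $\varphi(s)=c_dr^{d-3}$, where $c_d\sim\sqrt{d/2\pi}$. A cap $\{x:\langle u,x\rangle>s\}$ has probability $q(s)=\int_s^1\varphi$.

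A set $F$ of $d$ indices determines a hyperplane $\langle u_F,x\rangle=s_F$, with $|u_F|=1$ and $s_F>0$, and hence a cap $C_F$. If $C_F$ contains no sample, then $F$ is a facet. For $i\in F$, write $x_i=s_Fu_F+r_Fv_i$. We call the unit vectors $v_i\in u_F^\perp$ the *shape* of $F$.

**Lemma 3.1.**

1. *$N/n=\big[(2\pi+o(1))\,d\,(1-(d/n)^{2/d})\big]^{d/2}$.*
2. *There is $q_*\in[d/(2n),d/n]$ with the following property. Put $I=\{s:q_*\le q(s)\le q_*+1/n\}$. The expected number $N_I$ of sets $F$ with $s_F\in I$ and $C_F$ empty is at least $cN/d$.*
3. *If $q(s)\le 2d/n$, then $r\nu\le1+o(1)$ and $ds^2\ge(9-o(1))\ln d$.*
4. *$\mathbb E\sum_{\text{facets }F}r_F^{-2}\le C\nu^2N$.*

We refer to these four parts as (i)–(iv).

### 3.1 A Lipschitz lower bound below the noise level

**Motivation.** If $x_i$ nearly lies in the affine hull of the other vertices of a facet, then a smooth $f\in\mathcal T$ nearly satisfies a linear equation. Up to factors polynomial in $d$, a fraction $h^2$ of the facets have relative thickness at most $h$. At $h\approx\sqrt{n/N}$ there are as many equations as labels, which suggests the threshold $L_\star$.

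**Challenge.** Counting equations is not enough. They might involve only a few samples, or be nearly dependent, and an approximate fit could then satisfy them cheaply. We show that the equations nearly form a decomposition of the identity on $\mathbb R^n$.

For a shape $v_1,\dots,v_d\in\mathbb S^{d-2}$, let $b_i$ be the distance from $v_i$ to the affine hull of the other points. Let $\Delta$ be $(d-1)!$ times the volume of their simplex, and let $\bar\Delta$ be the mean of $\Delta$ for independent uniform points. We call the shape an *$h$-sliver* if
$$\frac1d\sum_{i=1}^d\sqrt{b_i}\le\sqrt h\qquad\text{and}\qquad\Delta\ge d^{-K}h\bar\Delta,$$
where $K$ is the constant in the next lemma.

**Lemma 3.2.** *There is an absolute constant $K$ such that the following holds for $0<h\le d^{-1/2}$. Independent uniform points $v_1,\dots,v_d\in\mathbb S^{d-2}$ form an $h$-sliver with probability $\alpha\ge c\sqrt d\,h$. If $k\le d-1$ of the points are fixed at arbitrary positions, this probability is at most $C(k+1)^2\alpha$.*

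Give each $d$-set $F$ the weight
$$w_F=\frac{\bar\Delta}{\Delta_F}\,\mathbf 1\{s_F\in I,\ C_F\text{ is empty, the shape of }F\text{ is an }h\text{-sliver}\},$$
and put $\bar Z=\mathbb E\sum_Fw_F$. The factor $1/\Delta_F$ will cancel a Jacobian.

For $i\in F$, let $\sum_{j\in F\setminus i}\beta_jx_j$, with $\sum_j\beta_j=1$, be the projection of $x_i$ onto the affine hull of the other vertices. Let $\lambda^{F,i}\in\mathbb R^n$ be the unit vector in the direction of $e_i-\sum_j\beta_je_j$.

Suppose $w_F>0$ and $f\in\mathcal T$. The affine function that agrees with $f$ on the facet is $\mathrm{Lip}(f)$-Lipschitz on the whole hyperplane. Also $b_i\le d^2h$, $r_F\le2/\nu$, and $|e_i-\sum_j\beta_je_j|\ge1$. Hence
$$|\langle\lambda^{F,i},\mathbf f\rangle|\le r_Fb_i\,\mathrm{Lip}(f)\le\frac{2d^2h}{\nu}\,\mathrm{Lip}(f).\tag{1}$$
We collect these constraints in the positive semidefinite matrices
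$$\Lambda_F=\frac1d\sum_{i\in F}\lambda^{F,i}(\lambda^{F,i})^\top,\qquad M=\frac n{\bar Z}\sum_Fw_F\Lambda_F .$$
They do not depend on the labels, and $\mathbb E\,\mathrm{tr}M=n$. The next lemma is the main step.

**Lemma 3.3 (slivers are evenly spread).** *Let $0<h\le d^{-1/2}$.*

*(a) In the Hilbert–Schmidt norm,*
$$\frac1n\,\mathbb E\|M-\mathrm{Id}\|_{\rm HS}^2\le o(1)+\frac{d^{K+3}\,n}{Nh^2}.$$

*(b) Let $\chi_F\in[0,1]$ be given by a symmetric function of $(x_i,y_i)_{i\in F}$. Then*
$$\bar Z^{-2}\,\mathrm{Var}\Big(\sum_Fw_F\chi_F\Big)\le o(1)+\frac{d^{K+3}}{Nh^2}.$$

**Theorem 3.4.** *Fix $\epsilon>0$. Let $n\ge d^6$, let the $x_i$ be uniform on $\mathbb S^{d-1}$, and let the conditional law of the labels be arbitrary. With probability $1-o(1)$, for all $f\in\mathcal T$,*
$$\mathcal L_S(f)\le\sigma^2-\epsilon\ \Rightarrow\ \mathrm{Lip}(f)\ge d^{-C}L_\star .$$

The idea is that, by (1), the quadratic form $M$ is small on every smooth $f\in\mathcal T$, while by Lemma 3.3(a), $M$ nearly fixes the noise vector. So the two are nearly orthogonal.

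### 3.2 A Lipschitz lower bound for exact interpolation

An exact interpolant cannot avoid even one sliver. By Lemma 3.3(b), slivers exist down to $h\approx N^{-1/2}$, and the labels violate some of their equations.

**Theorem 3.5.** *In the setting of Theorem 3.4, fix $\sigma>0$. With probability $1-o(1)$, for all $f\in\mathcal T$,*
$$\mathcal L_S(f)=0\ \Rightarrow\ \mathrm{Lip}(f)\ge d^{-C}\sqrt n\,L_\star .$$

**Tightness of our bounds.** One triangulation, with a single additional vertex, attains both bounds.

**Theorem 3.6.** *With probability $1-o(1)$, the origin is interior to $P$ and the following holds for all labels in $[-1,1]$. There are $f_1,f_2\in\mathcal T$, linear on each simplex spanned by the origin and a facet, such that*
$$\mathcal L_S(f_1)\le d^{-1/2},\quad\mathrm{Lip}(f_1)\le d^4L_\star,\qquad\mathcal L_S(f_2)=0,\quad\mathrm{Lip}(f_2)\le d^4\sqrt n\,L_\star .$$

**Remark 3.7 (unrestricted interpolation).** By (4) below, $q(s)\le r^{d-1}$. Hence $\Pr(|x_1-x_2|\le\rho)\le\rho^{d-1}$ for $\rho\le1$. With probability at least $1-2^{1-d}$ the samples are therefore $1/(2\nu^2)$-separated, and McShane's extension gives a $4\nu^2$-Lipschitz interpolant.

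Similarly, the expected fraction of samples with a neighbour within $1/(2\nu)$ is at most $2^{1-d}$. Ignoring those samples gives a $4\nu$-Lipschitz function with error $o(1)$.

Finally, $\Pr(|x_1-x_2|\le1)\le(3/4)^{(d-1)/2}$, which gives the separation claimed in Section 1.1.

#### 3.2.1 Implications

**The curse of dimensionality.** For $n=d^6$, the unrestricted optimum stays bounded as $d$ grows. The optimum over triangulations is $((20\pi+o(1))\ln d)^{d/4}$. High dimension separates the samples, but it also creates so many facets that some are extremely thin.

**An abrupt transition.** Below $d^{-C}L_\star$, no function in $\mathcal T$ beats the noise level by a fixed amount. At $d^4L_\star$, one fits almost every label exactly.

**The thinnest facet.** Lemma 3.3(b) with $\chi_F=1$, together with (8) below, also gives a geometric statement. With high probability, the smallest altitude of any facet of $P$ is $1/(\nu\sqrt N)$, up to factors polynomial in $d$.

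## 4. Big Data Hurt Linear Interpolation in Every Norm

On the sphere, every sample is a vertex of $P$. When the samples fill a solid ball, there is a simpler obstruction: some interior sample lies very close to the boundary of $P$. In this section $d$ is arbitrary.

**Theorem 4.1.** *Let the $x_i$ be uniform in the unit ball of any norm $\|\cdot\|$ on $\mathbb R^d$, and assume $\mathrm{Var}(y\mid x)\ge\sigma^2>0$ for all $x$. Let $m$ be the number of samples that are not vertices of $P$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, either $m<11\sigma^{-2}\ln(1/\delta)$, or every $f\in\mathcal T$ satisfies*
$$\mathcal L_S(f)=0\ \Rightarrow\ \mathrm{Lip}_{\|\cdot\|}(f)\ge\frac{\sigma^3\,d\,m}{44\ln(1/\delta)}.$$

*Proof.* Condition on the vertices of $P$, their indices and their labels. This determines $f$ on $\partial P$, and the other $m$ samples are i.i.d. uniform in $P$. We may assume that $\tau=11\ln(1/\delta)/(\sigma^2dm)$ is at most $1/d$.

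Fix an interior point $o$ of $P$. Write each non-vertex sample as $x=o+t(x^*-o)$ with $x^*\in\partial P$ and $0\le t\le1$. With probability $1-(1-\tau)^d\ge d\tau/2$ we have $t\ge1-\tau$, and then $\|x-x^*\|\le2\tau$.

Given $x$, we have $\mathbb E(y-f(x^*))^2\ge\sigma^2$ and $|y-f(x^*)|\le2$. So $|y-f(x^*)|\ge\sigma/2$ with probability at least $3\sigma^2/16$.

Thus each of the $m$ samples independently forces $\mathrm{Lip}_{\|\cdot\|}(f)\ge\sigma/(4\tau)$ with probability at least $3\sigma^2d\tau/32$. The probability that none does is at most $\delta$. ∎

For fixed $d$, the hull exhausts the ball, so $m/n\to1$ in probability. Every triangulation then needs Lipschitz constant $\Omega(dn)$, whereas the argument of Remark 3.7 gives an unrestricted interpolant with constant $O(n^{2/d})$.

## 5. Conclusions

For spherical data, the best Lipschitz constant of a linear fit below the noise level is $n^{1/(d-1)}$ times the square root of the number of facets per sample, up to factors polynomial in $d$. Exact interpolation costs a further factor $\sqrt n$.

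Our results concern the global Lipschitz constant, not the gradient at a typical point. The sharp bounds do not cover $n<d^6$, other distributions, or learners that select a subset of the samples before triangulating. We leave these cases open.

## A. Missing Proofs

We repeatedly use that a coordinate of a uniform point on $\mathbb S^{d-2}$ or $\mathbb S^{d-3}$ has density at most $\sqrt d$.

### A.1 Two integral formulas

Let $\Sigma=\mathbb S^{d-1}\cap\{\langle u,x\rangle=s\}$. Let $\mathsf m$ be the law under which $u$ is uniform and $s\in(0,1)$ is independent of $u$, with density proportional to $r^{d-1}\varphi(s)^d$. For every nonnegative function $\Psi$ of $(x_i)_{i\in F}$,
$$\mathbb E\Psi=\int\mathbb E_\Sigma\Big[\frac{\Delta_F}{\bar\Delta}\Psi\Big]\,d\mathsf m,\tag{2}$$
where under $\mathbb E_\Sigma$ the points are independent and uniform on $\Sigma$. In particular, the shape of $F$, up to rotation, is independent of its hyperplane.

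For two hyperplanes, let $\psi$ be the joint density of $(\langle u,x\rangle,\langle u',x\rangle)$ for uniform $x$, and put
$$R=\frac{\psi(s,s')}{\varphi(s)\varphi(s')}.$$
If $|F\cap F'|=k\le d-2$, then for every nonnegative function $\Psi$ of $(x_i)_{i\in F\cup F'}$,
$$\mathbb E\Psi=\iint R^k\,\mathbb E_{\Sigma,\Sigma'}\Big[\frac{\Delta_F\Delta_{F'}}{\bar\Delta^2}\Psi\Big]\,d\mathsf m\,d\mathsf m .\tag{3}$$
Here the points are independent. They are uniform on $\Sigma$ for $i\in F\setminus F'$, on $\Sigma'$ for $i\in F'\setminus F$, and on $\Sigma\cap\Sigma'$ for $i\in F\cap F'$.

Both identities are instances of the Kac–Rice formula (see Azaïs and Wschebor, 2009). In this setting it is the coarea formula applied to the two projections of the incidence manifold of points and hyperplanes.

To compute the factors, put $a=u/s$. The map $a\mapsto(\langle a,x_i\rangle-1)_{i\in F}$ has a unique zero, with Jacobian $|\det(x_i)_{i\in F}|=sr^{d-1}\Delta_F$. For fixed $a$, its value has density $(s\varphi(s))^d$ at $0$. Also $da$ is proportional to $s^{-d-1}\,ds\,du$. Multiplying these gives (2), with the constant fixed by $\Psi=1$.

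For (3), use both maps together. The Jacobians multiply, and each common point contributes $ss'\psi(s,s')$ in place of $s\varphi(s)\,s'\varphi(s')$.

The coarea formula applies because the maps are almost surely submersions in the points at their zero. For (3) this requires $a\notin\mathrm{span}(a',x_i)$ for each common point $x_i$. Given the points of $F'$, a failure would confine $a$ to a fixed line. This has probability zero, since $F\setminus F'$ has at least two points.

### A.2 Proof of Lemma 3.1

Let $\bar s=q(s)^{-1}\int_s^1t\varphi(t)\,dt$. Direct integration gives
$$H:=\frac{r^{d-1}}{q(s)}=\frac{d-1}{c_d}\,\bar s,\qquad 2\le H\le3\sqrt d.\tag{4}$$
The bounds hold because $\bar s$ increases with $s$, $H=2$ at $s=0$, and $\bar s\le1$.

Since $\varphi$ is log-concave, its hazard rate $\varphi/q$ is increasing and is at least $-\varphi'/\varphi\ge(d-3)s$. Therefore
$$s\le\bar s\le s+\frac1{(d-3)s}.$$

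**(iii).** If $q\le2d/n$, then (4) gives $r^{d-1}\le6d^{3/2}/n\le6d^{-9/2}$. Both claims follow. In this range we also get $\bar s=(1+o(1))s$.

**(ii).** By (2), $s_F$ has density $2c_Dr^{D-3}$ with $D=d^2-2d+2$. So $q(s_F)$ has density $\gamma r^{(d-1)(d-2)}$ on $(0,1/2)$, where $\gamma=2c_D/c_d=\Theta(\sqrt d)$. Put
$$J(q)=\gamma\binom nd r^{(d-1)(d-2)}(1-q)^{n-d}.$$
Given its points, $F$ is a facet with probability $(1-q)^{n-d}+q^{n-d}$. Hence $\int J\le N\le2\int J$. Moreover,
$$\frac{\partial\ln J}{\partial\ln q}=(d-2)\frac s{\bar s}-\frac{(n-d)q}{1-q}.$$
This is positive for $q\le d/(2n)$ and negative for $q\ge d/n$. So $J$ attains its maximum at some $q_*$ between these values.

The same formula gives $(\ln J)'\ge-2n$ for $q\le2d/n$, and $(\ln J)'\le-n/2$ for $q\ge2d/n$. Therefore
$$e^{-2}\,\frac{J(q_*)}n\le N_I\le N\le(4d+4)\frac{J(q_*)}n,\tag{5}$$
which proves (ii).

**(iv).** By (4), $r^{-2}\le\nu^2(nq)^{-2/(d-1)}$. Facets with $q\ge1/n$ contribute at most $\nu^2N$. The others contribute at most
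$$2\nu^2J(q_*)\int_0^{1/n}(nq)^{-2/(d-1)}\,dq,$$
which is $O(\nu^2N)$ by (5).

**(i).** We can write
$$J(q)=\gamma H^{d-2}q^{-2}\Pr(\mathrm{Bin}(n,q)=d).$$
The binomial probability is at most $1$ at $q_*$, and at least $c/\sqrt d$ at $q=d/n$. By (5), $N/n$ lies between the values of $H^d$ at $q=d/n$ and at $q=q_*$, up to factors polynomial in $d$.

At both points, $H^2=(2\pi+o(1))ds^2$ and $s^2=1-(Hq)^{2/(d-1)}$. Since $H\ge1$, we have $ds^2\le3\ln(1/q)$, and so $\ln H=o(\ln(1/q))$. Thus $\ln(1/(Hq))=(1+o(1))\ln(n/d)$, which gives
$$s^2=(1+o(1))\big(1-(d/n)^{2/d}\big).\qquad∎$$

### A.3 Proof of Lemma 3.2

**Lower bound.** First expose $v_1,\dots,v_{d-1}$, and let $W=\{v:\langle e,v\rangle=t\}$ be their affine hull, with $|e|=1$. Let $\Delta'$ be $(d-2)!$ times the volume of their simplex, so that $\Delta=b_d\Delta'$. Let $b_i'$ be the altitudes of this smaller simplex.

We claim that for a large absolute constant $K_0$, with probability at least $1/2$,
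$$|t|\le\frac{K_0}{\sqrt d},\qquad\frac1d\sum_{i<d}b_i'\le\frac{K_0}{\sqrt d},\qquad\Delta'\ge d^{-K_0}\bar\Delta.\tag{6}$$

The affine hull of $j$ of the points contains their centroid, whose mean squared norm is $1/j$. So $\mathbb Et^2\le1/(d-1)$. Since $b_i'$ is the distance from $v_i$ to an independent flat of codimension two, $\mathbb E(b_i')^2\le2/(d-1)+1/(d-2)$. Markov's inequality now handles the first two conditions.

For the third, let $V=|\det(v_1,\dots,v_{d-1})|=|t|\Delta'\le\Delta'$. Expanding the determinant with rows $(v_i,1)$ gives $\bar\Delta\le d\,\mathbb EV$.

The quantity $\kappa(X)=\mathbb EX\,(\mathbb EX^{-1/2})^2$ is at least $1$, and it is multiplicative over independent positive variables. The absolute determinant of a standard Gaussian matrix of order $d-1$ is distributed as $V$ times an independent factor. It is also a product of independent chi variables with $1,\dots,d-1$ degrees of freedom. A chi variable with $j$ degrees of freedom has $\kappa=1+O(1/j)$. Hence $\kappa(V)\le d^C$, and Markov's inequality for $V^{-1/2}$ completes the proof of (6).

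Assume (6), and put $\eta=(2+16K_0)^{-2}$. The variable $\zeta=\langle e,v_d\rangle$ has density at least $c\sqrt d$ on $|\zeta|\le(K_0+1)/\sqrt d$. So $b_d=|\zeta-t|$ lies in $[\eta h/2,\eta h]$ with probability at least $c\sqrt d\,h$, for a smaller absolute $c$.

Given such a $\zeta$, the projection of $v_d$ onto $W$ is uniform on a sphere in $W$ of radius at least $1/2$. Its $i$-th barycentric coordinate $\beta_i$ is an affine function with gradient of norm $1/b_i'$. So $\beta_i$ has density at most $2\sqrt d\,b_i'$, and
$$\mathbb E|\beta_i|^{-1/2}\le1+8\sqrt d\,b_i'.$$
Put $\beta_d=1$. With conditional probability at least $1/2$, we then have $\frac1d\sum_{i\le d}|\beta_i|^{-1/2}\le\eta^{-1/2}$.

For $i<d$, the point $\beta_i^{-1}\big(v_d-\sum_{j\ne i,d}\beta_jv_j\big)$ lies in the affine hull of the vertices other than $v_i$. Its distance from $v_i$ is $b_d/|\beta_i|$. Thus $b_i\le\eta h/|\beta_i|$ for all $i$, and $\frac1d\sum_i\sqrt{b_i}\le\sqrt h$. Also $\Delta\ge\frac12\eta h\,d^{-K_0}\bar\Delta$. The shape is therefore an $h$-sliver with $K=K_0+1$.

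**Upper bound.** In a sliver, at least half of the $d-k$ free points satisfy
$$\sqrt{b_i}\le\frac{2d\sqrt h}{d-k}\le2(k+1)\sqrt h.$$
Given all the other points, a free point satisfies this with probability at most $8\sqrt d\,(k+1)^2h$. By Markov's inequality, the probability of a sliver is at most $16\sqrt d\,(k+1)^2h\le C(k+1)^2\alpha$. ∎

### A.4 Correlation between two caps

Let $Q$ be the probability measure proportional to $\mathbf 1\{s\in I\}(1-q(s))^{n-d}\,d\mathsf m$. Draw $(u,s)$ and $(u',s')$ independently from $Q$. Let $\omega$ be the probability that a uniform point lies in both caps, and put
$$\Gamma=\exp(n\omega+16d^2/n)\ge1.$$

**Lemma A.1.** *We have $\mathbb E\Gamma\le1+o(1)$, $\mathbb E[R\Gamma]\le1+o(1)$, and*
$$\sum_{k=2}^{d-2}(k+1)^4\binom dk\,\mathbb E\big[(dR/n)^k\,\Gamma\big]=o(1/n).$$

*Proof.* For uniform $u'$, the variable $\langle u',x\rangle$ has density $\varphi$ and is independent of $x$. Hence $\mathbb ER=1$.

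Let $\theta$ be the angle between $u$ and $u'$. It has density $c_d\sin^{d-2}\theta$. Let $s_0=\min I$, with corresponding values $r_0$ and $q_0$, and put
$$A=\frac{\sqrt d\,s_0}{r_0},\qquad\xi=A\tan\frac\theta2,\qquad B=\Big(1-\frac{\xi^2}d\Big)_+^{(d-4)/2}.$$

**Pointwise bounds.** If $\langle u,x\rangle$ and $\langle u',x\rangle$ are both at least $s_0$, then the component of $x$ along $u+u'$ is at least $s_1=s_0/\cos(\theta/2)$. Note that $1-s_1^2=r_0^2(1-\xi^2/d)$. If $s_1\ge1$, then $\omega=R=0$. Otherwise, the increasing hazard rate gives
$$\omega\le q(s_1)\le q_0\,\varphi(s_1)/\varphi(s_0)\le q_0B.$$

The projection of a uniform point onto a plane has density $\frac{d-2}{2\pi}(1-|x|^2)^{(d-4)/2}$. So
$$\psi(s,s')\le\frac{(d-2)\,r_0^{d-4}B}{2\pi\sin\theta}.$$
On $I$ we have $\varphi(s)\ge\varphi(s_0)q(s)/q_0\ge(1-2/d)\varphi(s_0)$. By (4), $\varphi(s_0)^2\ge c_d(d-1)s_0r_0^{d-5}q_0$. Together these give
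$$q_0R\le\frac{(1+o(1))B}{\sqrt{2\pi}\,A\sin\theta}.$$
Since $d/(2n)\le q_0\le2d/n$, we conclude that
$$\frac{dR}n\le G:=\frac B{A\sin\theta},\qquad\ln\Gamma\le2dB+o(1).\tag{7}$$
Also $A\sin\theta=2\xi/(1+\xi^2/A^2)$ and $A\ge1$, so $G\le\xi B$ whenever $\xi\ge1$.

We split the range of $\xi$ at $\xi_1=(\ln d)^{1/4}$ and $\xi_0=\sqrt{8\ln d}$.

**Distant caps: $\xi>\xi_0$.** Here $B\le2d^{-4}$, $G\le d^{-7/2}$ and $\Gamma=1+o(1)$. This range contributes at most $1+o(1)$ to each of $\mathbb E\Gamma$ and $\mathbb E[R\Gamma]$. Using $\mathbb ER=1$, it contributes to the sum at most
$$\frac{2d}n\sum_{k\ge2}(k+1)^4\,d^k\,d^{-7(k-1)/2}=O\Big(\frac1{n\sqrt d}\Big).$$

It now suffices to prove
$$\sum_{k=0}^{d-2}\binom dk\,\mathbb E[G^k\Gamma;\ \xi\le\xi_0]\le\frac{e^{-cd}}n.$$
Indeed, the terms $k=0$ and $k=1$ then control the remaining parts of $\mathbb E\Gamma$ and $\mathbb E[R\Gamma]$, and $(k+1)^4\le d^4$.

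**Intermediate caps: $\xi_1<\xi\le\xi_0$.** Here $B$ and $G$ are $o(1)$, so $(1+G)^d\,\Gamma\le e^{o(d)}$.

Let $\theta_0$ correspond to $\xi_0$. By Lemma 3.1(iii), $\tan(\theta_0/2)\le\sqrt{8/9}+o(1)\le0.95$. If $\nu\le1.001$, this gives $\nu\sin\theta_0\le0.9997$. If $\nu>1.001$, the same lemma gives $s_0\ge c$, and so $\nu\sin\theta_0\le2\nu\xi_0/A=o(1)$. In both cases, by (4),
$$\Pr(\theta\le\theta_0)\le\sin^{d-1}\theta_0\le\frac{0.9997^{\,d-1}}n.$$
So this range contributes at most $e^{-cd}/n$.

**Close caps: $\xi\le\xi_1$.** Here $\theta\le2\xi_1/A$ and $\Gamma\le e^{3d}$. For $k\le d-2$,
$$G^k\sin^{d-2}\theta\le A^{-(d-2)}(A\sin\theta)^{d-2-k}\le(2\xi_1/A)^{d-2}.$$
So this range contributes at most $2^de^{3d}c_d(2\xi_1/A)^{d-1}$. By Lemma 3.1(iii), $\nu\xi_1/A=o(1)$. Since $\nu^{d-1}=n$, the contribution is at most $e^{-d}/n$. ∎

### A.5 Proof of Lemma 3.3

By (2) and Lemmas 3.1 and 3.2, $\bar Z=\alpha N_I\ge chN/\sqrt d$. Put
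$$S_k=\bar Z^{-2}\,\mathbb E\sum_{|F\cap F'|=k}w_Fw_{F'},$$
where the sum is over ordered pairs.

**Overlap at least $d-1$.** A facet shares at least $d-1$ vertices with exactly $d+1$ facets, including itself. Since $w_F\le d^K/h$,
$$S_{d-1}+S_d\le\frac{(d+1)d^K}{h\bar Z}\le\frac{d^{K+3}}{Nh^2}.$$

**Overlap $k\le d-2$.** We apply (3), in which the weights cancel the factors $\Delta/\bar\Delta$. For an upper bound, we only require the samples outside $F\cup F'$ to avoid the two caps. Write $q,q'\le2d/n$ for the cap probabilities. The probability of avoiding both caps is
$$(1-q-q'+\omega)^{n-2d+k}\le e^{-(n-2d)(q+q')+n\omega}\le\Gamma\,(1-q)^{n-d}(1-q')^{n-d},$$
where the last step uses $1-q\ge e^{-q-q^2}$.

Given the hyperplanes and the common points, the two shapes are independent. By Lemma 3.2, both are slivers with probability at most $C(k+1)^4\alpha^2$. The fraction of pairs $(F,F')$ with overlap $k$ is at most $\binom dk(d/n)^k$. Therefore
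$$S_k\le C(k+1)^4\binom dk\,\mathbb E[(dR/n)^k\Gamma].$$
Lemma A.1 now gives
$$S_1=O(d^2/n)=o(1),\qquad\sum_{k=2}^dS_k\le o(1/n)+\frac{d^{K+3}}{Nh^2}.$$

**Part (a).** Since $\mathbb E\,\mathrm{tr}M=n$,
$$\mathbb E\|M-\mathrm{Id}\|_{\rm HS}^2=\frac{n^2}{\bar Z^2}\,\mathbb E\sum_{F,F'}w_Fw_{F'}\,\mathrm{tr}(\Lambda_F\Lambda_{F'})-n.$$
The trace is $0$ for disjoint sets and is always at most $1$. So pairs with overlap at least two contribute at most $n^2\sum_{k\ge2}S_k$.

If $F\cap F'=\{j\}$, the trace equals $(\Lambda_F)_{jj}(\Lambda_{F'})_{jj}$. Fix $x_j\in\Sigma$, and consider the mean of $\mathbf 1\{\text{sliver}\}\,(\Lambda_F)_{jj}$ over the other points of $F$. By rotation invariance of $\Sigma$, it does not depend on $x_j$. By exchangeability and $\mathrm{tr}\Lambda_F=1$, it equals $\alpha/d$. The same holds for $F'$.

In the computation of $S_1$, we may therefore replace $C(k+1)^4\alpha^2$ by exactly $(\alpha/d)^2$. These pairs contribute at most
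$$n^2\cdot\frac{d^2}n\cdot\frac1{d^2}\,\mathbb E[R\Gamma]\le(1+o(1))\,n.$$
This cancels the term $-n$ up to $o(n)$, and (a) follows.

**Part (b).** Let $\bar\chi(u,s)\in[0,1]$ be the mean of $\chi_F$ for independent uniform points on $\Sigma$, conditioned to form a sliver. By (2),
$$\mathbb E\sum_Fw_F\chi_F=\bar Z\,\mathbb E_Q\bar\chi.$$
Disjoint pairs contribute to the second moment at most
$$\bar Z^2\,\mathbb E[\bar\chi(u,s)\bar\chi(u',s')\Gamma]\le\bar Z^2\big((\mathbb E_Q\bar\chi)^2+\mathbb E\Gamma-1\big).$$
The other pairs contribute at most $\bar Z^2\sum_{k\ge1}S_k$. Subtracting the squared mean gives (b). ∎

### A.6 Proof of Theorem 3.4

Take $h^2=d^{K+4}n/N$. By Lemma 3.1(i), $h\le d^{-1/2}$. Lemma 3.3(a) then gives $\mathbb E\|M-\mathrm{Id}\|_{\rm HS}^2=o(n)$.

Let $f\in\mathcal T$ satisfy $\mathrm{Lip}(f)\le\nu/(d^3h)=d^{-K/2-5}L_\star$. By (1), $\mathbf f^\top M\mathbf f\le(2/d)^2\,\mathrm{tr}M$. Write $z=Mz+(\mathrm{Id}-M)z$. Cauchy–Schwarz and $|\mathbf f|\le\sqrt n$ give
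$$\langle\mathbf f,z\rangle\le\frac2d\sqrt{\mathrm{tr}M\cdot z^\top Mz}+\sqrt n\,|(\mathrm{Id}-M)z|.$$
The right side does not depend on $f$. Given the $x_i$, the $z_i$ are independent and centred, with variance at most $1$. So the right side has expectation at most
$$\frac{2n}d+\sqrt{n\,\mathbb E\|M-\mathrm{Id}\|_{\rm HS}^2}=o(n).$$

Finally,
$$\mathcal L_S(f)\ge\frac1n\sum_i\big(z_i^2+2z_ig(x_i)\big)-\frac2n\langle\mathbf f,z\rangle.$$
The first term is an average of bounded i.i.d. variables with mean $\sigma^2$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ every such $f$ has $\mathcal L_S(f)>\sigma^2-\epsilon$. ∎

### A.7 Proof of Theorem 3.5

Take $h^2=d^{K+4}/N$. Let $\chi_F$ be the indicator that $|\langle\lambda^{F,i},y\rangle|\ge\sigma/2$ for some $i\in F$. We claim that $\mathbb E_Q\bar\chi\ge\sigma^4/96$.

Draw a hyperplane from $Q$, and then independent uniform points on its section $\Sigma$, conditioned to form a sliver. Fix $i\in F$ and put $\lambda=\lambda^{F,i}$. The law of the configuration is rotation invariant, and rotations do not change $\lambda$. So each $x_j$ is uniform on $\mathbb S^{d-1}$ and independent of $\lambda$.

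Let $y'$ be a conditionally independent copy of the labels, and put $X=\langle\lambda,y-y'\rangle$. Then $\mathbb EX^2=2\sigma^2$. Given the points, the variables $y_j-y_j'$ are independent, symmetric and bounded by $2$, so $\mathbb EX^4\le48$. The Paley–Zygmund inequality gives $\Pr(|X|\ge\sigma)\ge\sigma^4/48$. On this event, one of $|\langle\lambda,y\rangle|$ and $|\langle\lambda,y'\rangle|$ is at least $\sigma/2$, which proves the claim.

By Lemma 3.3(b) and Chebyshev's inequality, with probability $1-o(1)$ some $F$ has $w_F\chi_F>0$. If $\mathbf f=y$, then (1) gives
$$\mathrm{Lip}(f)\ge\frac{\sigma\nu}{4d^2h}\ge d^{-C}\nu\sqrt N=d^{-C}\sqrt n\,L_\star.\qquad∎$$

### A.8 Proof of Theorem 3.6

A facet whose outward offset from the origin is less than $d^{-1/2}$, possibly negative, cuts off an empty cap of probability at least $0.1$. The expected number of such facets is at most $2\binom nd0.9^{\,n-d}=o(1)$. So we may assume that the origin is interior to $P$ and that every facet has $s_F\ge d^{-1/2}$.

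**Counting thin facets.** For independent uniform $v_1,\dots,v_d$, the altitude $b_i$ has conditional density at most $2\sqrt d$ given the other points. Its conditional mean is therefore at least $1/(4\sqrt d)$, and the conditional mean of $b_i\mathbf 1\{b_i\le t\}$ is at most $\sqrt d\,t^2$. Since $\Delta/b_i$ depends only on the other points,
$$\mathbb E[\Delta\,\mathbf 1\{b_i\le t\}]\le4dt^2\bar\Delta.$$
Call a facet *$\ell$-thin* if $r_Fb_i\le\ell$ for some $i\in F$. By (2) and Lemma 3.1(iv),
$$\mathbb E\,\#\{\ell\text{-thin facets}\}\le4d^2\ell^2\;\mathbb E\sum_{\text{facets }F}r_F^{-2}\le Cd^2\ell^2\nu^2N.\tag{8}$$

**The interpolant.** Fix $\ell\le1$. Assign the value $0$ to every vertex of an $\ell$-thin facet, and the value $y_i$ to every other sample. Extend linearly on the cone over each facet. This defines a continuous function on $\mathbb R^d$, with values in $[-1,1]$ on $P$. It vanishes on the cones over thin facets.

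On any other cone, write the gradient as $a_\parallel+a_\perp u_F$ with $a_\parallel\perp u_F$. The barycentric coordinates of the facet have gradients of norm $1/(r_Fb_i)$, so $|a_\parallel|\le d/\ell$. Evaluating the function at a vertex gives $s_F|a_\perp|\le1+d/\ell$. So the function is $3d^{3/2}/\ell$-Lipschitz. Clipping it to $[-1,1]$ changes nothing on $P$.

**Choice of $\ell$.** For $f_2$, take $\ell=1/(d^2\sqrt n\,L_\star)$. By (8), with probability $1-O(d^{-2})$ there is no thin facet, and the fit is exact.

For $f_1$, take $\ell=1/(d^2L_\star)$. By (8), the expected number of samples assigned the value $0$ is $O(n/d)$. Each has loss at most $1$, so the training error is at most $d^{-1/2}$ with probability $1-o(1)$.

Since $3d^{7/2}\le d^4$, both Lipschitz bounds follow. ∎
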